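# Private Gaussian Estimation with Public Data, via Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bie, Kamath, and Singhal proved that $d+1$ public samples make an arbitrary $d$-dimensional Gaussian learnable under pure or concentrated differential privacy (DP), even if they come from a second Gaussian that barely overlaps with the private one. We give a simpler proof. An affine function is determined by its values at $d+1$ points in general position, and its value at one Gaussian sample reveals its $L^2$ norm up to a polynomial factor. These two observations handle the mean, the covariance, and the distribution shift together, in under a page. They yield one matrix inequality, from which we obtain both private estimators directly, using the Gaussian and exponential mechanisms. No private learning theorem is assumed.

## 1 Introduction

Under pure or concentrated differential privacy [DMNS06, BS16], no finite number of samples suffices to learn an arbitrary Gaussian. The analyst needs *range parameters*, that is, prior bounds on the mean and the covariance. Bie, Kamath, and Singhal [BKS22] showed that $d+1$ samples without privacy constraints can take the place of these bounds.

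Their proof has three layers. The first controls the public sample through the Wishart distribution, the extreme singular values of a Gaussian matrix, and the Hanson–Wright inequality. The second handles distribution shift through five lemmata on Hellinger and total variation distance, followed by a second pass through the first layer. The third invokes the range-bounded learners of [KLSU19] and [BKSW19]. This leads us to ask:

> *Is there one elementary reason why $d+1$ public samples are enough?*

### 1.1 Results

We reprove the main theorem of [BKS22]. It is their Theorem 1.2, and the case $\gamma=0$ is their Theorem 1.1.

**Theorem 1.1.** *Let $d\ge1$, $\alpha,\beta,\varepsilon>0$, and $0\le\gamma<1$. There are a polynomial-time $\frac{\varepsilon^2}{2}$-zCDP algorithm and an inefficient $\varepsilon$-DP algorithm with the following guarantee. Let $D,\widetilde D$ be Gaussians on $\mathbb R^d$ with $\mathrm{d_{TV}}(D,\widetilde D)\le\gamma$. Given $d+1$ public samples from $\widetilde D$ and*

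$$n=O\left(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}\right)\cdot\operatorname{polylog}\left(d,\frac1\alpha,\frac1\beta,\frac1{1-\gamma}\right)$$

*private samples from $D$, each algorithm returns a Gaussian within total variation distance $\alpha$ of $D$ with probability at least $1-\beta$.*

Theorem 4.4 also recovers the finer bounds at the end of Section 3 of [BKS22]. For $\rho$-zCDP, it removes the polylogarithmic dependence on $1/\rho$ that appears there. We do not treat that paper's separate results on mixtures.

### 1.2 Technical Overview

**Public data.** Append a constant coordinate $1$ to every point. Let $M$ be the second-moment matrix of $D$ after this lift, and let $P$ be the sum of the outer products of the lifted public points. All we need from the public data is

$$\kappa^{-1}P\preceq M\preceq\kappa P,\qquad \kappa=\operatorname{poly}\left(d,\tfrac1\beta,\tfrac1{1-\gamma}\right).$$

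This says that the size of an affine function under $D$ can be read off from its values at the public points. We prove it with a single scalar lemma: one Gaussian sample reveals the size of any *fixed* affine function. The lemma is used twice.

1. Since $D$ and $\widetilde D$ overlap, some point reveals the size under both. The two sizes are therefore comparable. This replaces the Hellinger lemmata.
2. The affine function that vanishes at $d$ public points is independent of the remaining point, so that point reveals its size. Interpolation extends this to all affine functions. This replaces the Wishart distribution and the smallest singular value theorem.

The remaining direction is Markov's inequality. The mean needs no separate argument. Our $\kappa$ is a larger polynomial than the range bounds in [BKS22], but only $\log\kappa$ affects the sample complexity.

**Private data.** The inequality already gives the kind of range bounds that [BKS22] pass to the learners they cite (Remark 3.3). A reader who accepts those learners can stop after Section 3. In Section 4, we dispense with them as well. Under zCDP, we start from the upper bound $\kappa P$ on $M$ and repeatedly halve its slack. Under pure DP, we select from a grid determined by $P$.

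### 1.3 Related Work

The plan of estimating coarsely with public data and finely with private data is due to [BKS22], and theirs is the only earlier proof of the full theorem that we know. Ben-David, Bie, Canonne, Kamath, and Singhal [BBCKS23] approximately recover the pure DP result through sample compression. Their learner for shifted data is inefficient, takes $O(d)$ public samples for constant confidence, and assumes $\gamma\le1/3$. They also show that at least $d$ public samples are necessary. Cao, Bi, and Zhang [CBZ26] precondition with a public second-moment matrix, using $\Omega(d+\log(1/\beta))$ samples from the private distribution. Under approximate DP, public data is not needed for learnability [AAK21, AAB+26].

Several of our ingredients are known. Encoding a Gaussian as a positive definite matrix in one more dimension is classical [CO90]. Comparing one point with the hyperplane through the others is a standard device in random matrix theory [SST06, RV08]. Algorithm 1 is essentially the covariance iteration of CoinPress [BDKU20], itself a variant of [KLSU19]. We run it on lifted data, which eliminates the separate mean estimator. Algorithm 2 is the minimum distance estimator [Yat85, DL01], privatized as in [AAK21] following [BKSW19]. Our contribution is the argument of Section 3 and the short complete proof that it permits.

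## 2 Preliminaries

### 2.1 Notation

- We write $p=d+1$, and $\bar x=(1,x)\in\mathbb R^p$ for $x\in\mathbb R^d$.
- The public samples are $\widetilde X_1,\dots,\widetilde X_p\sim\widetilde D=\mathcal N(\widetilde\mu,\widetilde\Sigma)$. The private samples are $X_1,\dots,X_n\sim D=\mathcal N(\mu,\Sigma)$. All samples are independent.
- For an affine function $f$ and a distribution $G$, we write $\|f\|_G=(\mathbb E_{x\sim G}f(x)^2)^{1/2}$.
- $C$ denotes a sufficiently large absolute constant. Without loss of generality, $\alpha,\beta\le1/2$.

We assume that $\Sigma$ and $\widetilde\Sigma$ are invertible until Section 4.4. The two matrices of interest are

$$P=\sum_{i=1}^p\begin{pmatrix}1\\ \widetilde X_i\end{pmatrix}\begin{pmatrix}1\\ \widetilde X_i\end{pmatrix}^{T}
\quad\text{and}\quad
M=\mathbb E_{x\sim D}\,\bar x\bar x^T=LL^T,
\quad\text{where } L=\begin{pmatrix}1&0\\ \mu&\Sigma^{1/2}\end{pmatrix}.$$

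### 2.2 Useful Concentration Inequalities

The following standard facts are used only in Section 4. In each of them, $0<\eta,\beta\le1/2$.

**Fact 2.1** (Empirical Moments; see, e.g., [DKK+16]). *Let $Z_1,\dots,Z_n\sim\mathcal N(0,I_d)$ be independent, with $n\ge C(d^2+\log(1/\beta))/\eta^2$. Then $\|\frac1n\sum_j\bar Z_j\bar Z_j^T-I\|_F\le\eta$ with probability at least $1-\beta$.*

This combines the usual bounds for the empirical mean and the empirical second moment, which are the blocks of this matrix.

**Fact 2.2** (Gaussian Noise [DS01]). *Let $W\in\mathbb R^{p\times p}$ have independent $\mathcal N(0,1)$ entries. Each of the following holds with probability at least $1-\beta$:*

$$\|W\|_2\le2\sqrt p+\sqrt{2\log(1/\beta)},\qquad\|W\|_F\le p+\sqrt{2\log(1/\beta)}.$$

**Fact 2.3** (Uniform Convergence [DL01]). *Let $D_n$ be the empirical distribution of $n\ge C(d^2+\log(1/\beta))/\eta^2$ samples from $D$. With probability at least $1-\beta$, we have $|D_n(E)-D(E)|\le\eta$ for every set $E=\{x:q(x)>0\}$ with $q$ a polynomial of degree at most $2$.*

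This is the VC inequality, as these sets have VC dimension at most $p^2$.

### 2.3 Privacy Preliminaries

Fix any public dataset, and consider the output distributions of an algorithm on two private datasets that differ in one entry. The algorithm is *$\varepsilon$-DP* [DMNS06] if the two probabilities of every event are always within a factor $e^\varepsilon$. It is *$\rho$-zCDP* [BS16] if the Rényi divergence of every order $a>1$ is always at most $\rho a$. Both notions are preserved by post-processing, and zCDP parameters add under adaptive composition [BS16].

**Fact 2.4** (Gaussian Mechanism [BS16]). *Suppose that changing one private sample moves a vector-valued statistic by at most $\Delta$ in Euclidean norm. Then adding independent $\mathcal N(0,\Delta^2/(2\rho))$ noise to each coordinate is $\rho$-zCDP.*

**Fact 2.5** (Exponential Mechanism [MT07]). *Let $\mathcal H$ be finite, and suppose that changing one private sample changes each $\operatorname{err}(H)$ by at most $1/n$. Then drawing $\widehat H\in\mathcal H$ with probability proportional to $e^{-\varepsilon n\operatorname{err}(\widehat H)/2}$ is $\varepsilon$-DP. With probability at least $1-\beta$,*

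$$\operatorname{err}(\widehat H)\le\min_{H\in\mathcal H}\operatorname{err}(H)+\frac{2\log(|\mathcal H|/\beta)}{\varepsilon n}.$$

## 3 Public Data Preconditioning

We begin with the scalar lemma.

**Lemma 3.1** (One Sample Reveals the Scale). *For every Gaussian $G$, affine function $f$, and $0<t\le1/3$,*

$$\Pr_{x\sim G}\Big[\,t\|f\|_G\le|f(x)|\le\|f\|_G/t\,\Big]\ge1-3t.$$

*Proof.* The claim is trivial if $f(x)$ is almost surely constant. Otherwise, rescale $f$ so that $f(x)\sim\mathcal N(m,\sigma^2)$ with $m^2+\sigma^2=1$. Markov's inequality gives $\Pr[|f(x)|>1/t]\le t^2\le t$.

Since $e^u\ge1+u$, the density of $f(x)$ at $w$ is

$$\frac1{\sqrt{2\pi\sigma^2e^{(w-m)^2/\sigma^2}}}\le\frac1{\sqrt{2\pi}\,\sqrt{\sigma^2+(w-m)^2}}.$$

The last square root is the distance from $(w,0)$ to the point $(m,\sigma)$ of the unit circle. For $|w|\le1/3$ this distance is at least $2/3$, so the density is at most $1$. Hence $\Pr[|f(x)|<t]\le2t$. ∎

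For the rest of the paper, set

$$t=\frac{\beta(1-\gamma)}{8p}\qquad\text{and}\qquad\kappa=\frac{p^2}{t^6}.$$

**Lemma 3.2** (Public Data Preconditioning). *If $\mathrm{d_{TV}}(D,\widetilde D)\le\gamma$, then with probability at least $1-\beta/2$ over the public samples,*

$$\kappa^{-1}P\preceq M\preceq\kappa P.\tag{1}$$

*Proof.* Write $\|f\|_{\rm pub}^2=\sum_if(\widetilde X_i)^2$. For $f(x)=\langle u,\bar x\rangle$, we have $u^TPu=\|f\|_{\rm pub}^2$ and $u^TMu=\|f\|_D^2$. We compare both quantities with $\|f\|_{\widetilde D}^2$.

*Overlap.* Fix $f$. Under $\widetilde D$, the event of Lemma 3.1 for $G=\widetilde D$ fails with probability at most $3t$. The event for $G=D$ fails with probability at most $3t+\gamma$. Since $6t+\gamma<1$, some point $x$ lies in both events. Comparing each norm with $|f(x)|$ gives

$$t^2\|f\|_{\widetilde D}\le\|f\|_D\le t^{-2}\|f\|_{\widetilde D}.\tag{2}$$

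*Interpolation.* The affine functions form a space of dimension $d+1$. So for each $i$, we can choose a nonzero affine $h_i$ that vanishes at the $d$ points $\widetilde X_j$ with $j\ne i$, and that depends on those points alone. Then $h_i$ is independent of $\widetilde X_i$. By Lemma 3.1, with probability at least $1-3pt$,

$$|h_i(\widetilde X_i)|\ge t\|h_i\|_{\widetilde D}>0\quad\text{for all } i.$$

The function $\lambda_i=h_i/h_i(\widetilde X_i)$ then has $\|\lambda_i\|_{\widetilde D}\le1/t$. It equals $1$ at $\widetilde X_i$ and $0$ at the other public points. Thus $\lambda_1,\dots,\lambda_p$ form a basis, and every affine $f$ equals $\sum_if(\widetilde X_i)\lambda_i$. Therefore,

$$\|f\|_{\widetilde D}\le\frac1t\sum_i|f(\widetilde X_i)|\le\frac pt\|f\|_{\rm pub}.\tag{3}$$

*Markov.* Write $\widetilde X_i=\widetilde\mu+\widetilde\Sigma^{1/2}Z_i$. The sum $\sum_i(1+\|Z_i\|^2)$ has mean $p^2$, so it is at most $p^2/t^2$ with probability at least $1-t^2$. For any affine $f$, we can write $f(\widetilde\mu+\widetilde\Sigma^{1/2}z)=a+\langle b,z\rangle$, where $a^2+\|b\|^2=\|f\|_{\widetilde D}^2$. By Cauchy–Schwarz,

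$$\|f\|_{\rm pub}\le\|f\|_{\widetilde D}\Big(\sum_i(1+\|Z_i\|^2)\Big)^{1/2}\le\frac pt\|f\|_{\widetilde D}.\tag{4}$$

Except with probability $3pt+t^2\le\beta/2$, inequalities (2)–(4) hold for all $f$ at once. They place $\|f\|_D$ and $\|f\|_{\rm pub}$ within a factor $p/t^3=\sqrt\kappa$ of each other, which is (1). ∎

**Remark 3.3** (Range Bounds). Since (1) is a statement about affine functions, it holds in any affine coordinates. Whiten the public sample, so that $P=pI$. Testing (1) on $\langle v,x-\mu\rangle$ and on $\langle v,x\rangle$ gives $\Sigma\succeq(p/\kappa)I$ and $\Sigma+\mu\mu^T\preceq p\kappa I$. After scaling the data by $\sqrt{\kappa/p}$, we have

$$I\preceq\Sigma\preceq\kappa^2I\qquad\text{and}\qquad\|\mu\|\le\kappa.$$

This completes the reduction to the range-bounded learners used in [BKS22].

## 4 Estimating Gaussians

We now derive the two estimators directly from (1). Both of them estimate the single matrix $M$.

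### 4.1 A Technical Lemma

For a positive definite $p\times p$ matrix $Q$ with top-left entry $a$, define

$$\Gamma(Q)=\mathcal N\left(\frac ba,\;F-\frac{bb^T}a\right),\qquad\text{where }Q=\begin{pmatrix}a&b^T\\ b&F\end{pmatrix}.$$

This is the law of the last $d$ coordinates of $\mathcal N(0,Q)$, given that the first coordinate is $1$. In particular, $\Gamma(M)=D$. If $Q$ is not positive definite, we set $\Gamma(Q)=\mathcal N(0,I)$.

**Lemma 4.1** (From Moments to TV Distance). *Let $0\prec U\preceq cM$ and $\eta\le1/4$. If $S$ is symmetric and $\|S-U^{-1/2}MU^{-1/2}\|_F\le\eta/c$, then*

$$\mathrm{d_{TV}}\big(\Gamma(U^{1/2}SU^{1/2}),D\big)\le2\eta.$$

*Proof.* Let $Q=U^{1/2}SU^{1/2}$, $Q'=L^{-1}QL^{-T}$, and $B=L^{-1}U^{1/2}$. Then $BB^T\preceq cI$, so

$$\|Q'-I\|_F=\|B(S-U^{-1/2}MU^{-1/2})B^T\|_F\le\eta.$$

Hence $Q'$ and $Q$ are positive definite. The matrix $L$ preserves the first coordinate and maps $(1,z)$ to $(1,\mu+\Sigma^{1/2}z)$. So the bijection $z\mapsto\mu+\Sigma^{1/2}z$ carries $\Gamma(Q')$ to $\Gamma(Q)$, and $\mathcal N(0,I)$ to $D$. It remains to compare $\Gamma(Q')=\mathcal N(m,V)$ with $\mathcal N(0,I)$.

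The blocks of $Q'$ satisfy $a\ge3/4$, $\|b\|\le\eta$, and $\|F-I\|_F\le\eta$. Thus $\|m\|\le2\eta$ and $\|V-I\|_F\le2\eta$. Every eigenvalue $\nu_i$ of $V$ is then at least $1/2$, which implies $\nu_i-1-\log\nu_i\le(\nu_i-1)^2$. Therefore,

$$\mathrm{KL}\big(\mathcal N(m,V)\,\|\,\mathcal N(0,I)\big)=\frac12\Big(\|m\|^2+\sum_i(\nu_i-1-\log\nu_i)\Big)\le4\eta^2.$$

Pinsker's inequality finishes the proof. ∎

### 4.2 $\rho$-zCDP Algorithm

The algorithm keeps an upper bound $U_s$ on $M$. In each round, it rescales the data by this bound and uses a noisy second moment to compute a better one.

> **Algorithm 1: zCDP Gaussian Estimator**
>
> **Input:** Public samples $\widetilde X$, private samples $X$, parameters $\alpha,\beta,\gamma,\rho$.
>
> 1. Set $U_0=\kappa P$, $\;T=\lceil2\log_2\kappa\rceil$, $\;\theta=\alpha/18$, and $\tau=4p+8\log\frac{64}{\theta\beta}$.
> 2. Set $\rho_s=\rho/(2T)$ for $0\le s<T$, and $\rho_T=\rho/2$.
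> 3. For $s=0,\dots,T$, let $Y_j=U_s^{-1/2}\bar X_j$, draw a fresh $W_s$ as in Fact 2.2, and set
> $$S_s=\frac1n\sum_{j:\,\|Y_j\|^2\le\tau}Y_jY_j^T+\frac{\tau}{n\sqrt{\rho_s}}\cdot\frac{W_s+W_s^T}2,\qquad U_{s+1}=U_s^{1/2}\left(S_s+\tfrac14I\right)U_s^{1/2}.$$
> 4. Return $\Gamma(U_T^{1/2}S_TU_T^{1/2})$.
>
> If some $U_s$ with $s\le T$ is not positive definite, stop and return $\mathcal N(0,I)$.

**Lemma 4.2.** *Algorithm 1 is $\rho$-zCDP and runs in polynomial time. Let $\ell_1=\log\frac1{\alpha\beta}$ and $\ell_2=\log\frac d{\beta(1-\gamma)}$. If (1) holds and*

$$n\ge C\left(\frac{d^2+\log(1/\beta)}{\alpha^2}+\frac{d^2\ell_1^2}{\alpha\sqrt\rho}+\frac{d^{3/2}\ell_2^2}{\sqrt\rho}\right),$$

*then its output is within TV distance $\alpha$ of $D$ with probability at least $1-\beta/2$.*

*Proof.* We first prove privacy. The matrix $U_s$ is determined by the public data and $S_0,\dots,S_{s-1}$. Given $U_s$, changing one private sample changes the first term of $S_s$ by $(yy^T-y'y'^T)/n$, where $\|y\|^2,\|y'\|^2\le\tau$ and a dropped point counts as $0$. This change has Frobenius norm at most $\sqrt2\tau/n$. So $S_s$ is the symmetrized output of a $\rho_s$-zCDP Gaussian mechanism, and $\sum_s\rho_s=\rho$. The running time is that of $T+1=O(\ell_2)$ rounds of matrix arithmetic.

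For utility, write $\bar X_j=L\bar Z_j$ with $Z_j\sim\mathcal N(0,I)$, and let $\xi_j=\|\bar Z_j\|^2$. Each of the following events fails with probability at most $\beta/8$.

- **(a)** $\|\frac1n\sum_j\bar Z_j\bar Z_j^T-I\|_F\le\theta$. This is Fact 2.1.
- **(b)** $\frac1n\sum_j\xi_j\mathbf 1[\xi_j>\tau]\le\theta$. Indeed, $\xi\mathbf 1[\xi>\tau]\le8e^{\xi/4-\tau/8}$ and $\mathbb Ee^{\xi_j/4}=e^{1/4}2^{d/2}\le e^{p/2}$. So the left side has mean at most $\theta\beta/8$, and Markov's inequality applies.
- **(c)** The noise terms of $S_0,\dots,S_{T-1}$ all have spectral norm at most $1/8$. Since $\tau=O(d\ell_1)$, Fact 2.2 and a union bound give norms $O(d^{3/2}\ell_1\ell_2/(n\sqrt\rho))$. Now use $\ell_1\ell_2\le\ell_1^2+\ell_2^2$.
- **(d)** The noise term of $S_T$ has Frobenius norm at most $\theta$. Fact 2.2 bounds this norm by $O(d^2\ell_1^2/(n\sqrt\rho))$.

Assume all four events. The rest of the argument is deterministic.

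Suppose that $U_s\succeq M$, and let $A=U_s^{-1/2}L$. Then $AA^T=U_s^{-1/2}MU_s^{-1/2}\preceq I$ and $Y_j=A\bar Z_j$, so $\|Y_j\|^2\le\xi_j$. By (a), the average of all the $Y_jY_j^T$ is within $\theta$ of $AA^T$ in Frobenius norm. By (b), the dropped points contribute at most $\theta$. Hence

$$\Big\|\frac1n\sum_{j:\,\|Y_j\|^2\le\tau}Y_jY_j^T-U_s^{-1/2}MU_s^{-1/2}\Big\|_F\le2\theta\le\frac18.\tag{5}$$

For $s<T$, combining (5) with (c) gives $AA^T\preceq S_s+\frac14I\preceq AA^T+\frac12I$. Multiplying by $U_s^{1/2}$ on both sides, we get

$$M\preceq U_{s+1}\preceq M+\tfrac12U_s.$$

By (1), $M\preceq U_0\preceq\kappa^2M$. Induction gives $M\preceq U_s\preceq(2+2^{-s}\kappa^2)M$ for all $s\le T$, and so $M\preceq U_T\preceq3M$.

Finally, (5) and (d) give $\|S_T-U_T^{-1/2}MU_T^{-1/2}\|_F\le3\theta=\alpha/6$. Apply Lemma 4.1 with $c=3$ and $\eta=\alpha/2$. ∎

### 4.3 $\varepsilon$-DP Algorithm

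Here, the public data supplies a finite list of candidates.

> **Algorithm 2: Pure DP Gaussian Estimator**
>
> **Input:** Public samples $\widetilde X$, private samples $X$, parameters $\alpha,\beta,\gamma,\varepsilon$.
>
> 1. Set $U=\kappa P$ and $N=\lceil16p\kappa^2/\alpha\rceil$.
> 2. Let $\mathcal H$ consist of the Gaussians $\Gamma(U^{1/2}SU^{1/2})$, where $S$ is symmetric with entries in $\frac1N\mathbb Z\cap[-1,1]$.
> 3. Let $\mathcal E$ consist of the sets $\{x:h(x)>h'(x)\}$, where $h,h'$ are densities of members of $\mathcal H$.
> 4. Let $\operatorname{err}(H)=\max_{E\in\mathcal E}|H(E)-D_n(E)|$, where $D_n$ is the empirical distribution of $X$.
> 5. Return $\widehat H\in\mathcal H$ drawn by the exponential mechanism.

**Lemma 4.3.** *Algorithm 2 is $\varepsilon$-DP. If (1) holds and*

$$n\ge C\left(\frac{d^2+\log(1/\beta)}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}\log\frac d{\alpha\beta(1-\gamma)}\right),$$

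*then its output is within TV distance $\alpha$ of $D$ with probability at least $1-\beta/2$.*

*Proof.* The families $\mathcal H$ and $\mathcal E$ depend only on public data, and changing one private sample changes each $D_n(E)$ by at most $1/n$. Privacy follows from Fact 2.5.

By (1), $M\preceq U\preceq\kappa^2M$, so the entries of $U^{-1/2}MU^{-1/2}$ lie in $[-1,1]$. Rounding them to the grid costs at most $p/N\le\alpha/(16\kappa^2)$ in Frobenius norm. By Lemma 4.1, some $H^*\in\mathcal H$ has $\mathrm{d_{TV}}(H^*,D)\le\alpha/8$.

Each set in $\mathcal E$ is defined by a quadratic inequality. So Fact 2.3 gives $\operatorname{err}(H^*)\le\alpha/4$, except with probability $\beta/4$. Since $\log|\mathcal H|\le p^2\log(2N+1)$, Fact 2.5 then gives $\operatorname{err}(\widehat H)\le\alpha/2$, except with a further probability $\beta/4$. The TV distance between two members of $\mathcal H$ is attained on a set in $\mathcal E$. Hence

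$$\mathrm{d_{TV}}(\widehat H,D)\le\operatorname{err}(\widehat H)+\operatorname{err}(H^*)+\mathrm{d_{TV}}(H^*,D)\le\alpha.\qquad∎$$

### 4.4 Unknown Mean and Covariance with $d+1$ Public Samples

We can now state the detailed form of the main theorem.

**Theorem 4.4** (Public-Private Gaussian Estimation). *Let $\alpha,\beta\in(0,1/2]$, $\varepsilon,\rho>0$, and $0\le\gamma<1$. There are algorithms with the following guarantee. For any Gaussians $D,\widetilde D$ on $\mathbb R^d$ with $\mathrm{d_{TV}}(D,\widetilde D)\le\gamma$, they take $d+1$ public samples from $\widetilde D$ and $n$ private samples from $D$. With probability at least $1-\beta$, they return a Gaussian within TV distance $\alpha$ of $D$. The following values of $n$ suffice.*

1. *Under $\rho$-zCDP, in polynomial time,*
$$n=O\left(\frac{d^2+\log\frac1\beta}{\alpha^2}+\frac{d^2\log^2\frac1{\alpha\beta}}{\alpha\sqrt\rho}+\frac{d^{3/2}\log^2\frac d{\beta(1-\gamma)}}{\sqrt\rho}\right).$$
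2. *Under $\varepsilon$-DP,*
$$n=O\left(\frac{d^2+\log\frac1\beta}{\alpha^2}+\frac{d^2\log\frac d{\alpha\beta(1-\gamma)}}{\alpha\varepsilon}\right).$$

*Proof.* Suppose first that both covariances are invertible. By Lemma 3.2, (1) holds with probability at least $1-\beta/2$. The private samples are independent of the public ones, so Lemmata 4.2 and 4.3 give accuracy with total failure probability at most $\beta$. Their privacy claims hold for every public dataset, whether or not (1) holds.

Singular covariances reduce to this case. Gaussians with different affine supports are at TV distance $1$, so $D$ and $\widetilde D$ have the same support. Almost surely, it is the affine hull of the public samples. We project each private sample onto this hull, and run the algorithms in its dimension $r$ with the first $r+1$ public samples. If $r=0$, we return the point mass. The projection depends only on public data and acts on each sample separately, so privacy is preserved. ∎

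Theorem 1.1 follows by taking $\rho=\varepsilon^2/2$.
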